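# Adaptive Learning in Games with Bystanders: Optimal Regret and Nash Convergence without Summability

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive optimistic methods of Hsieh, Antonakopoulos and Mertikopoulos converge in two extreme situations. A single learner ends up best responding to convergent opponents, and a game played entirely by learners reaches Nash equilibrium if it is variationally stable. We study the case in between, where several players learn and the others merely converge. Here these methods can fail, even though the limit game is variationally stable: a rate of convergence of the non-learners suffices for them in all such games *if and only if it is summable*. We then modify one of the methods to obtain a policy that *i)* needs no tuning and only uses the player's own gradients; *ii)* has $O(\sqrt T)$ regret against arbitrary opponents; *iii)* in self-play, has $O(1)$ social regret, as well as $O(1)$ individual regret and a convergent trajectory under variational stability; and *iv)* brings any group of players who use it to the Nash set of their variationally stable limit game, *however slowly* the others converge.

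## 1 Introduction

A learning rule for games is traditionally put to two tests [3]. It should find a best response if the opponents settle down, and it should find an equilibrium if everybody uses it. Hsieh, Antonakopoulos and Mertikopoulos [10] gave two tuning-free methods, optimistic dual averaging (OptDA) and dual stabilized optimistic mirror descent (DS-OptMD), that pass the first test in smooth convex games and the second in variationally stable ones, with order-optimal regret.

The two tests are the endpoints of a single requirement. Let some players use the rule, and let the others, whom we call *bystanders*, converge for reasons of their own. In the limit, the learners face a game among themselves. *Do they find its equilibria?*

One might expect so, since the bystanders only add a vanishing error to the feedback. However, an adaptive learning rate remembers all past disturbances, so a vanishing error can drive the step size to zero and remove the damping that optimism provides. Since the rates are player-specific, it can also push the learners onto different time scales without any of them knowing.

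**Our contributions and related work.** We work with compact action sets and the Euclidean regularizer.

1. For the methods of [10], the answer is no. Two learners in a bilinear zero-sum game can cycle forever next to a bystander who converges at rate $t^{-1/4}$ (Proposition 1).
2. Over variationally stable limit games, summability is the exact threshold. Every summable rate is harmless, and every non-summable one, including $1/(t\log t)$, can prevent convergence (Theorem 2).
3. Adding a small *side bet* to DS-OptMD makes the answer yes, with no condition on the rate (Theorem 6). The regret bounds and self-play convergence of [10] are preserved, and there is still nothing to tune (Theorems 4 and 5).

The closest results concern games that vary over time and converge. Duvocelle et al. [6] prove convergence of no-regret mirror descent when the limit is *strictly* monotone, which excludes bilinear games. Dong et al. [5] treat monotone limits under bandit feedback, and their bound vanishes when the cumulative perturbation is $O(T^\alpha)$ with $\alpha<1/4$. Feng et al. [7] consider unconstrained bilinear games with a perturbed matrix. They prove convergence of optimistic gradient for summable perturbations, and of extra-gradient for all vanishing ones. Their step sizes are constant and tuned to the game, and the origin is an equilibrium of every stage game.

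Other work bounds regret or averaged equilibrium gaps in terms of the total variation or corruption of the environment [2, 13, 14]. Recent constant-regret dynamics for general finite games [1, 11] concern regret in self-play. In continuous time, second-order mirror descent has no regret and converges without strict stability [8]. We know of no earlier no-regret policy that was proved to converge under arbitrary vanishing perturbations of a merely monotone game, even with tuning and without constant regret in self-play.

Our method borrows two ideas. Extrapolating with a larger step than the one used for updating is the learning rate separation of Hsieh et al. [9]. Learning how far to follow a hint with an auxiliary scalar learner, at constant cost, is due to Cutkosky [4] and builds on coin betting [12]. The new elements are a separate capped account for each scale of the residual, and the analysis showing that such accounts stabilize players on unrelated time scales.

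## 2 Online learning with bystanders

### 2.1 Games and reduced games

Each learner $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal X^i$ in a Euclidean space, and $\mathcal X=\prod_i\mathcal X^i$ has diameter $D$. The bystanders jointly choose $z$ in a compact set $\mathcal Z$. We write $\Pi$ for the projection on $\mathcal X^i$ or $\mathcal X$. The following assumption, as in [10], is in force throughout.

**Assumption 1.** The loss $\ell^i(x,z)$ is continuous, and convex in $x^i$. Its subdifferential in $x^i$ has a selection $V^i$ such that $V=(V^i)_i$ satisfies $\|V(x,z)-V(x',z')\|\le L(\|x-x'\|+\|z-z'\|)$.

We take $L\ge1$ and put $G=\max\|V\|$. The learners know neither $L$, $G$ nor $N$.

Freezing $z$ gives a *reduced game* $\Gamma(z)$ among the learners. Its set $\mathcal X^*(z)$ of Nash equilibria is nonempty and compact. By first-order optimality, it is the zero set of the residual
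$$R(x,z)=\Pi(x-V(x,z))-x .$$
The game $\Gamma(z)$ is *variationally stable* if
$$\langle V(x,z),x-p\rangle\ge0\qquad\text{for all }x\in\mathcal X,\ p\in\mathcal X^*(z).$$
This holds for every $z$ if there is only one learner. It also holds for every $z$ and every choice of learners if the full game is monotone.

### 2.2 Feedback and regret

In round $t$, learner $i$ plays $x^i_t$ and observes $g^i_t=V^i(x_t,z_t)$. The bystanders may react to the learners in any way. The individual regret of learner $i$ is
$$\mathrm{Reg}^i_T=\max_{p^i\in\mathcal X^i}\sum_{t\le T}\big[\ell^i(x_t,z_t)-\ell^i(p^i,x^{-i}_t,z_t)\big]\le\max_{p^i\in\mathcal X^i}\sum_{t\le T}\langle g^i_t,x^i_t-p^i\rangle ,$$
and the social regret is $\sum_i\mathrm{Reg}^i_T$. *Self-play* means that there are no bystanders.

## 3 Adaptive optimism and its failures

**The methods.** We omit the player index when describing a single learner. With $g_0=0$, set
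$$\delta_t=\|g_t-g_{t-1}\|^2,\qquad \lambda_t=\Big(1+\sum_{s<t}\delta_s\Big)^{1/2}.$$
The Euclidean methods of [10] maintain a base state by one of the rules
$$X_{t}=\Pi\Big(-\frac1{\lambda_{t}}\sum_{s< t}g_s\Big),\tag{OptDA}$$
$$X_{t+1}=\Pi\Big(\frac{\lambda_tX_t+(\lambda_{t+1}-\lambda_t)X_1-g_t}{\lambda_{t+1}}\Big).\tag{DS-OptMD}$$
Both start at $X_1=\Pi(0)$ and play the leading state
$$y_t=\Pi(X_t-g_{t-1}/\lambda_t).$$
If $X_1=0$, then as long as no projection is active the two methods coincide:
$$X_t=\frac{Q_{t-1}}{\lambda_t},\qquad y_t=\frac{Q_{t-1}-g_{t-1}}{\lambda_t},\qquad\text{where } Q_t=-\sum_{s\le t}g_s.\tag{1}$$

**Failure in a zero-sum game.** Consider two learners with scalar actions and losses $\ell^1=x^1(x^2+z^1)$ and $\ell^2=-x^2(x^1-z^2)$, where superscripts are indices. The game $\Gamma(0)$ is matching pennies, with unique equilibrium $0$.

**Proposition 1.** *On sufficiently large symmetric action intervals, there is a sequence $z_t=O(t^{-1/4})$ against which the play of OptDA and of DS-OptMD satisfies $\|x_t\|\to1$.*

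*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $V(x,z)=-\mathrm ix+z$. Let $\theta(t)=\frac43t^{3/4}$ and $f(t)=t^{1/4}e^{\mathrm i\theta(t)}$. Prescribe the feedback $g_t=f(t-1)-f(t)$, so that $Q_t=f(t)$. Define $x_t=y_t$ coordinatewise by (1), and set $z_t=g_t+\mathrm ix_t$. Taylor's formula gives
$$g_t=-\mathrm ie^{\mathrm i\theta(t)}+O(t^{-1/4}),\qquad g_t-g_{t-1}=t^{-1/4}e^{\mathrm i\theta(t)}+O(t^{-1/2}).$$
Hence $\delta^i_t=\frac12t^{-1/2}(1\pm\cos2\theta(t))+O(t^{-3/4})$. Up to $O(t^{-3/4})$, the term $t^{-1/2}\cos2\theta(t)$ is the increment of $\frac12t^{-1/4}\sin2\theta(t)$. So $(\lambda^i_t)^2=t^{1/2}+O(t^{1/4})$ for both players, and therefore $x_t=e^{\mathrm i\theta(t)}+O(t^{-1/4})$ and $z_t=O(t^{-1/4})$. All states are bounded, so no projection is active if the intervals are large enough. ∎

**The exact threshold.** In general games, the bystanders must be much faster than this.

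**Theorem 2.** *Let all learners use OptDA, or let all use DS-OptMD. Let $(e_t)$ be a positive non-increasing sequence tending to $0$.*

*(a) Suppose $\sum_te_t<\infty$. If $\|z_t-z_\infty\|\le e_t$ and $\Gamma(z_\infty)$ is variationally stable, then $\operatorname{dist}(x_t,\mathcal X^*(z_\infty))\to0$.*

*(b) Suppose $\sum_te_t=\infty$. There is a game with six learners, in which $\Gamma(0)$ is variationally stable with unique equilibrium $0$, and a sequence with $\|z_t\|\le e_t$, such that $x_t\not\to0$.*

*Idea of proof.* Part (a) is a routine extension of the analysis of [10]. For (b), the bystander slowly displaces one learner by a small amount $b$. This stores energy of order $\lambda b^2$, where $\lambda$ is that learner's rate. The energy is then released into a learner with rate $\mu$, who moves by about $b\sqrt{\lambda/\mu}$. Repeated releases among other players make $\lambda/\mu$ as large as desired, so vanishing displacements cause excursions of fixed size. See Appendices B and D.

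## 4 Optimism with side bets

### 4.1 The method

In the examples above, the extrapolation step $1/\lambda_t$ becomes too short to resist the bystanders. A fixed step would not shrink, but it would have to be tuned to $L$ and could cost linear regret. We let the learner take an additional step and pay for it from a finite budget.

The learner computes $X_t$ and $y_t$ by DS-OptMD from the feedback it receives, and forms
$$r_t=\Pi(y_t-g_{t-1})-y_t,\qquad u_t=\min\{1,\|r_t\|\}.$$
Let $a_j=2^{-j}$ for $j\ge0$. Let $\chi_j:[0,1]\to[0,1]$ be the tent function that equals $1$ at $a_j$, vanishes at $0$ and at every other $a_k$, and is affine between consecutive nodes. Each scale $j$ has an *account* $w_{j,t}$, with $w_{j,1}=a_j$. The learner plays
$$x_t=y_t+d_t,\qquad d_t=\alpha_tr_t,\qquad \alpha_t=\sum_j\chi_j(u_t)\,w_{j,t}.\tag{Bet-OptMD}$$
After observing $g_t$, it computes
$$\gamma_t=-\langle g_t,r_t\rangle-\tfrac12\|r_t\|^2,\qquad M_t=\max\{1,2|\gamma_1|,\dots,2|\gamma_t|\},$$
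and settles the accounts:
$$w_{j,t+1}=\min\Big\{a_j,\ w_{j,t}\Big(1+\chi_j(u_t)\frac{\gamma_t}{M_t}\Big)\Big\}.$$

Each round takes one extra projection and changes at most two accounts. Since $0<w_{j,t}\le a_j$, we have $0\le\alpha_t\le u_t$. Thus $x_t$ is feasible and
$$\|d_t\|\le\min\{\|r_t\|,\|r_t\|^2\}.\tag{2}$$
The projection inequality $\langle g_{t-1},r_t\rangle\le-\|r_t\|^2$ gives
$$\gamma_t\ge\tfrac12\|r_t\|^2-\|g_t-g_{t-1}\|\,\|r_t\|.\tag{3}$$
So an account only loses when the feedback changes by an amount comparable to its own scale. Unlike the rate $\lambda_t$, it is not eroded by smaller disturbances.

### 4.2 A template inequality

We use Lemma 1 of [10], which in the Euclidean case reads as follows. For any feedback sequence and any $p\in\mathcal X^i$, both base methods satisfy
$$\lambda_{t+1}\psi_{t+1}(p)\le\lambda_t\psi_t(p)-\langle g_t,y_t-p\rangle+(\lambda_{t+1}-\lambda_t)\psi_1(p)+\langle g_t-g_{t-1},y_t-X_{t+1}\rangle-\frac{\lambda_t}2m_t,$$
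where $m_t=\|X_{t+1}-y_t\|^2+\|y_t-X_t\|^2$. For DS-OptMD, $\psi_t(p)=\frac12\|p-X_t\|^2$. For OptDA, $\psi_t(p)$ is a Fenchel coupling, which is at least $\frac12\|p-X_t\|^2$, with equality if the projection defining $X_t$ is inactive. Young's inequality and $\lambda_t\ge1$ yield
$$\lambda_{t+1}\psi_{t+1}(p)\le\lambda_t\psi_t(p)-\langle g_t,y_t-p\rangle+(\lambda_{t+1}-\lambda_t)\psi_1(p)+\frac{\delta_t}{\lambda_t}-\frac{m_t}4.\tag{4}$$

**Lemma 3.** *Let a learner use Bet-OptMD and put $\bar M=1+3G^2$. There are numbers $P_t\in[0,2\bar M]$ and a constant $C_0$, depending only on $G$ and $\mathcal X^i$, such that for all $p\in\mathcal X^i$,*
$$\langle g_t,d_t\rangle+\tfrac12\|d_t\|^2\le P_t-P_{t+1},\tag{5}$$
$$\lambda_{t+1}\psi_{t+1}(p)+P_{t+1}\le\lambda_t\psi_t(p)+P_t-\langle g_t,x_t-p\rangle+C_0(\lambda_{t+1}-\lambda_t)-\tfrac14m_t-\tfrac12\|d_t\|^2.\tag{6}$$
*Moreover, $\lambda_{t+1}-\lambda_t$ is at most $2G$ and tends to $0$. The same statements hold for OptDA and DS-OptMD with $d_t=0$ and $P_t=0$.*

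The proof is in Appendix A. By (5), the bets cost at most a constant on every interval of time.

## 5 Regret bounds

The side bets leave the regret rates of [10] intact. The proof is in Appendix B.

**Theorem 4.** *Let the learners use Bet-OptMD.*

*(a) Against arbitrary opponents, $\mathrm{Reg}^i_T=O(\sqrt T)$.*

*(b) In self-play, the social regret is bounded above by a constant.*

*(c) If $\sum_t\|z_t-z_\infty\|<\infty$ and $\Gamma(z_\infty)$ is variationally stable, every individual regret is bounded above by a constant. This includes self-play in a variationally stable game.*

## 6 Convergence of the trajectory of play

### 6.1 Self-play and summable bystanders

Convergence to a single equilibrium is also preserved (Appendix B).

**Theorem 5.** *Under the hypotheses of Theorem 4(c), $x_t$ converges to a point of $\mathcal X^*(z_\infty)$.*

### 6.2 Main result: bystanders that converge arbitrarily slowly

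**Theorem 6.** *Let the learners use Bet-OptMD. If $z_t\to z_\infty$ and $\Gamma(z_\infty)$ is variationally stable, then*
$$\operatorname{dist}(x_t,\mathcal X^*(z_\infty))\to0 .$$
*More generally, suppose that*
$$\max_{t-\sqrt t\le s\le t}\|z_s-z_t\|\to0,\tag{7}$$
*and that $\Gamma(\bar z)$ is variationally stable for each cluster point $\bar z$ of $(z_t)$. Then every cluster point $(\bar x,\bar z)$ of $(x_t,z_t)$ satisfies $\bar x\in\mathcal X^*(\bar z)$.*

*Idea of proof.* Bystanders inject energy at a vanishing rate, while bets dissipate it. So a late excursion from equilibrium must end a long stretch during which the residual is large and the bets are mostly small. This can only happen if some accounts were depleted, which requires many abrupt changes of feedback. By (2), bets are of second order near equilibrium, so there they cannot sustain such changes, whatever the value of $L$. The changes must therefore come from bets placed during excursions. Comparing these counts bounds the total squared size of those bets by a constant plus half of itself. It is therefore finite, and the excursions stop. The proof is in Appendix C.

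Condition (7) also covers bystanders who never converge but take steps of size $o(t^{-1/2})$.

**Remark.** Convergence to the set cannot be strengthened to convergence to a point. Give one learner the loss $xz$ on $[-1,1]$, and let $z_t=\pm t^{-1/4}$, with the sign alternating over sufficiently fast-growing blocks. Any policy with $O(\sqrt T)$ regret then has both $1$ and $-1$ as cluster points.

## 7 Concluding remarks

Best responding to convergent opponents and converging in self-play do not together guarantee that a group of learners converges among convergent bystanders. For adaptive optimistic learning, the missing condition is exactly summability, and a bounded budget of side bets removes it.

Our results do not cover the unbounded action sets and general regularizers allowed in [10]. The entropic case seems to need a new idea, since the proof of Theorem 6 uses the boundedness of $\psi_t$. That proof also gives no rate of convergence, and it would be interesting to obtain one in monotone games.

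## Appendix A. Proof of Lemma 3

Since $\|r_t\|\le G$, we have $M_t\le\bar M$. Put $M_0=1$, $W_t=\sum_jw_{j,t}\le2$, and
$$P_t=M_{t-1}W_t+2(\bar M-M_{t-1})\in[0,2\bar M].$$
The update gives $W_{t+1}-W_t\le\alpha_t\gamma_t/M_t$. As $M_t$ is non-decreasing and $W_t\le2$,
$$P_t-P_{t+1}\ge M_t(W_t-W_{t+1})\ge-\alpha_t\gamma_t=\langle g_t,d_t\rangle+\tfrac12\alpha_t\|r_t\|^2 .$$
This implies (5) because $\alpha_t\le1$.

Next, $\lambda_{t+1}-\lambda_t=\delta_t/(\lambda_t+\lambda_{t+1})\le\sqrt{\delta_t}\le2G$. This increment tends to zero whether $\lambda_t$ converges or diverges. Also $\delta_t/\lambda_t\le(2+2G)(\lambda_{t+1}-\lambda_t)$. Adding (4) and (5) gives (6) with $C_0=2+2G+\max\psi_1$. ∎

## Appendix B. Regret bounds and summable bystanders

In Appendices B and C, vectors without a player index are joint vectors, $m_t=\sum_im^i_t$, and $P_t=\sum_iP^i_t$. Inequality (2) also holds for joint vectors. The letter $C$ denotes constants independent of time.

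**Proof of Theorem 4.** Summing (6) gives
$$\sum_{t\le T}\langle g^i_t,x^i_t-p^i\rangle\le C\lambda^i_{T+1}-\frac14\sum_{t\le T}\big(m^i_t+\|d^i_t\|^2\big).\tag{8}$$
Part (a) follows from $\lambda^i_{T+1}\le\sqrt{1+4G^2T}$.

Now assume $\sum_t\|z_t-z_\infty\|<\infty$, which includes self-play, and let $H_T=\sum_{t\le T}(m_t+\|d_t\|^2)$. From
$$x_t-x_{t-1}=d_t+(y_t-X_t)+(X_t-y_{t-1})-d_{t-1}$$
we get $\sum_{t=2}^T\|x_t-x_{t-1}\|^2\le8H_T$. Lipschitz continuity then gives $\lambda^i_{T+1}\le C\sqrt{1+H_T}$. Hence
$$\sum_{t\le T}\langle g_t,x_t-p\rangle\le C\sqrt{1+H_T}-H_T/4 .$$
The right side is bounded above, which proves (b).

In case (c), take $p\in\mathcal X^*(z_\infty)$. Then
$$\langle g_t,x_t-p\rangle\ge-LD\|z_t-z_\infty\|,\tag{9}$$
so the left side above is bounded below. Thus $H_T$ and all the rates are bounded, and (8) proves (c). ∎

**Proof of Theorems 2(a) and 5.** The preceding argument only used (6), so it applies to all three methods. It shows that $m_t\to0$, $d_t\to0$ and $\lambda^i_t\to\lambda^i_\infty<\infty$. In particular, $x_t-X_t\to0$ and $x_{t-1}-X_t\to0$. Passing to the limit in the definition of $y^i_t$, every cluster point $p$ of $(X_t)$ satisfies $p^i=\Pi(p^i-V^i(p,z_\infty)/\lambda^i_\infty)$ for all $i$. Hence $p\in\mathcal X^*(z_\infty)$, which proves Theorem 2(a).

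For Bet-OptMD, let $E_t(p)=P_t+\frac12\sum_i\lambda^i_t\|X^i_t-p^i\|^2$. If $p\in\mathcal X^*(z_\infty)$, then (6) and (9) bound the increments of $E_t(p)$ from above by a summable sequence, so $E_t(p)$ converges. Let $p,q$ be cluster points of $(X_t)$. The convergent sequence $E_t(p)-E_t(q)$ has both numbers $\pm\frac12\sum_i\lambda^i_\infty\|p^i-q^i\|^2$ as subsequential limits. Thus $p=q$. ∎

## Appendix C. Proof of Theorem 6

Convergent sequences satisfy (7), so it suffices to prove the general statement. Fix a trajectory satisfying its hypotheses. Constants may depend on this trajectory, and intervals are sets of consecutive rounds. Write
$$\rho_t=\|R(X_t,z_t)\|,\qquad v_t=\|g_t-g_{t-1}\|.$$
Our goal is to show that $\rho_t\to0$.

### C.1 Preliminary estimates

**Lemma 7.** *We have $\|X^i_{t+1}-X^i_t\|\le C/\lambda^i_t$. Moreover, $X_{t+1}-X_t\to0$ and $y_t-X_t\to0$.*

*Proof.* Fix a player and omit the index. Nonexpansiveness of $\Pi$ gives $\|X_{t+1}-X_t\|\le(2GD+G)/\lambda_{t+1}$ and $\|y_t-X_t\|\le G/\lambda_t$. This proves everything if $\lambda_t\to\infty$.

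Otherwise $\lambda_t\to\lambda<\infty$ and $\delta_t\to0$. Let $\Psi_t(x)=\Pi(x-g_t/\lambda)$. For fixed $K$ and $0\le k\le K+1$, we have $X_{t-K+k}=\Psi_t^k(X_{t-K})+o(1)$. The step lengths along an orbit of the nonexpansive map $\Psi_t$ are non-increasing. A step of length $\sigma$ lowers $\langle g_t,\cdot\rangle$ by at least $\sigma^2$, and the total decrease is at most $GD$. Hence $\limsup_t\|X_{t+1}-X_t\|^2\le GD/(K+1)$ for every $K$. Finally $y_t-X_{t+1}\to0$, since these are projections of points whose difference tends to zero. ∎

By (7), also $z_{t+1}-z_t\to0$. Lemma 7 and Lipschitz continuity therefore give $\rho_{t+1}-\rho_t\to0$, together with
$$\|r_t-R(X_t,z_t)\|\le L\|d_{t-1}\|+o(1),\tag{10}$$
$$v_{t+1}\le L\|d_{t+1}-d_t\|+o(1),\qquad\|r_{t+1}-r_t\|\le v_t+o(1).\tag{11}$$

**Lemma 8.** *If $t_n\to\infty$ and $\rho_{t_n}\to0$, then $r_{t_n}\to0$.*

*Proof.* By compactness we may assume $(X_{t_n},z_{t_n})\to(p,\bar z)$, and then $p\in\mathcal X^*(\bar z)$. Fix $K$. Uniformly over $t\in[t_n-K,t_n]$, we have $y_t\to p$, $z_t\to\bar z$ and $\rho_t\to0$. On this window, variational stability gives
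$$\langle g_t,d_t\rangle=\langle g_t,x_t-p\rangle-\langle g_t,y_t-p\rangle\ge-o(1).$$
Summing (5) yields $\sum_{t=t_n-K}^{t_n-1}\|d_t\|^2\le4N\bar M+o(1)$. So for large $n$, one of these rounds has $\|d_t\|\le\beta:=\sqrt{5N\bar M/K}$.

Take $K$ so large that $4L^2\beta\le1$. For large $n$, if $\|d_{t-1}\|\le\beta$ within the window, then (10) gives $\|r_t\|\le2L\beta$, and (2) gives $\|d_t\|\le4L^2\beta^2\le\beta$. By induction, $\|r_{t_n}\|\le2L\beta$ for large $n$. Now let $K\to\infty$. ∎

Put $a_*=1/(24NL)$. By Lemma 8 and $\rho_{t+1}-\rho_t\to0$, there is $b_0>0$ such that, for all large $t$,
$$\max\{\|r_t\|,\|r_{t+1}\|\}>a_*\quad\Longrightarrow\quad t,\,t+1\in\mathcal T:=\{s:\rho_s\ge b_0\}.\tag{12}$$
We measure the bets placed away from equilibrium by
$$\mathcal D(T)=1+\sum_{t\in\mathcal T,\ t\le T}\|d_t\|^2 .$$

### C.2 Counting abrupt changes and missed bets

If $\chi_j(u)>0$, then $a_j/2<u<2a_j$. Together with (3), this shows that
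$$w^i_{j,t+1}<w^i_{j,t}\quad\Longrightarrow\quad v_t>\|r^i_t\|/2>a_j/4.\tag{13}$$
In one round, no account falls by more than a factor of two. The accounts of player $i$ together lose at most $\alpha^i_t/2\le\|r^i_t\|/2$.

**Lemma 9.** *For each $\theta>0$ there is a constant $C$ such that $\#\{t\le T:v_t>2\theta\}\le C\,\mathcal D(T)$ for all $T$.*

*Proof.* Let $\sigma_t=(v_t-\theta)_+$ and $S(T)=\sum_{t\le T}\sigma_t$. It suffices to show that $S(T)\le C\mathcal D(T)$. Define
$$\omega_t=\sum_i\sum_{j:\,a_j\ge8\theta}|w^i_{j,t+1}-w^i_{j,t}|.$$
By (13), the accounts in this sum only lose when $v_t>2\theta$, and then they lose at most $Nv_t\le2N\sigma_t$ in total. Every account starts at its cap, so its cumulative gains never exceed its cumulative losses. Hence
$$\sum_{t\le T}\omega_t\le4N\,S(T).\tag{14}$$
We now bound $\sigma_{t+1}$ for large $t$.

*Case 1: $\max\{\|r_t\|,\|r_{t+1}\|\}>a_*$.* Then $t,t+1\in\mathcal T$ by (12). From (11) and the inequality $(s-\theta/2)_+\le s^2/(2\theta)$,
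$$\sigma_{t+1}\le\big(L\|d_t\|+L\|d_{t+1}\|-\theta/2\big)_+\le\frac{L^2}\theta\big(\|d_t\|^2+\|d_{t+1}\|^2\big).$$

*Case 2: $\max\{\|r_t\|,\|r_{t+1}\|\}\le a_*$.* The function $f^i_t(u)=\sum_j\chi_j(u)w^i_{j,t}$ satisfies $0\le f^i_t(u)\le u$. It is $2$-Lipschitz, since its slope on $[a_{j+1},a_j]$ is at most $a_j/(a_j/2)$ in absolute value. For $s=t,t+1$ we have $d^i_s=f^i_s(\|r^i_s\|)\,r^i_s$, so
$$\|d^i_{t+1}-d^i_t\|\le3a_*\|r^i_{t+1}-r^i_t\|+\|r^i_t\|\,\big|f^i_{t+1}(u^i_t)-f^i_t(u^i_t)\big|.$$
The last factor is at most $8\theta+\omega_t$, because the scales with $a_j<8\theta$ contribute at most $8\theta$. Therefore $\|d_{t+1}-d_t\|\le a_*(3\|r_{t+1}-r_t\|+8\theta+\omega_t)$. By (11) and $v_t\le\sigma_t+\theta$,
$$v_{t+1}\le\frac{3\sigma_t+11\theta+\omega_t}{24N}+o(1).$$
For large $t$, this gives $\sigma_{t+1}\le(3\sigma_t+\omega_t)/(24N)$.

Summing over both cases and using (14), we obtain
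$$S(T)\le C+\frac{2L^2}\theta\mathcal D(T)+\frac7{24}S(T),$$
which proves the lemma. ∎

**Lemma 10.** *For each $b>0$ there is $C_b>0$ with the following property. Let $J\subseteq[1,T]$ be a disjoint union of intervals, each with at least two rounds, such that $\rho_t\ge b$ on $J$. Then*
$$|J|\le C_b\Big(\mathcal D(T)+\sum_{t\in J}\|d_t\|^2\Big).$$

*Proof.* Let $a=\min\{1,b/(4L\sqrt N)\}$, and call round $t$ *active* if $u^i_t\ge a$ for some $i$. If $t$ is large and $\rho_t\ge b$, then (10) and (2) give $\|r_t\|+L\|r_{t-1}\|\ge b/2$, so $t$ or $t-1$ is active. Splitting the intervals into consecutive pairs shows that $J$ contains at least $|J|/3-C$ active rounds. It remains to count these.

Let $U$ be the number of rounds $t\le T$ with $v_t>a/8$. By Lemma 9, $U\le C\mathcal D(T)$. In any other active round, choose $i$ with $u^i_t\ge a$ and $j$ with $\chi_j(u^i_t)\ge\frac12$. Then $a_j\ge a/2$, and $\gamma^i_t\ge a^2/4$ by (3). There are two possibilities.

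- If $w^i_{j,t}\ge a_j/2$, then $\|d_t\|\ge a^2/8$. There are at most $C\sum_{t\in J}\|d_t\|^2$ such rounds in $J$.
- If $w^i_{j,t}<a_j/2$, the cap does not bind, and $\log w^i_j$ increases by at least $\log(1+a^2/(8\bar M))$.

Only finitely many accounts have $a_j\ge a/2$. By (13), the logarithm of each of them loses at most $U\log2$ in total up to round $T$. Its total gain is no larger, since it starts at its cap. So the second possibility occurs at most $CU$ times. ∎

### C.3 Late excursions follow long stretches of small bets

The next lemma handles the different time scales of the learners.

**Lemma 11.** *Suppose $T_n\to\infty$ and $\inf_n\rho_{T_n}>0$. Along a subsequence, there are $b>0$ and intervals $I_n=[S_n,T_n]$ such that*
$$|I_n|\to\infty,\qquad\rho_t\ge b\ \text{ on }I_n,\qquad\sum_{t\in I_n}\|d_t\|^2=o(|I_n|).$$

*Proof.* **Choice of a time scale.** Pass to a subsequence along which $(X_{T_n},z_{T_n})\to(\bar x,\bar z)$ and every ratio $\lambda^i_{T_n}/\lambda^k_{T_n}$ converges in $[0,\infty]$. Then $\bar x\notin\mathcal X^*(\bar z)$. Put two players in the same class if their limit ratio is finite and positive, and order the classes from the largest rates to the smallest.

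Let $\mathcal B$ be the first class such that no point of $\mathcal X^*(\bar z)$ agrees with $\bar x$ on $\mathcal B$ and all earlier classes. Let $\mathcal A$ be the union of the earlier classes, which may be empty. Set
$$F=\{p\in\mathcal X^*(\bar z):p^{\mathcal A}=\bar x^{\mathcal A}\},\qquad h(x)=\min_{p\in F}\|x^{\mathcal B}-p^{\mathcal B}\|.$$
The set $F$ is nonempty and compact, and $\kappa:=h(\bar x)>0$.

Let $\Lambda_n$ be the rate at time $T_n$ of a fixed player in $\mathcal B$, so that $1\le\Lambda_n\le C\sqrt{T_n}$. Choose $c\in(0,1)$ with $c\Lambda_n\le\lambda^i_{T_n}\le\Lambda_n/c$ for all $i\in\mathcal B$. Choose integers $K_n$ with $K_n/\Lambda_n\to\infty$ so slowly that:

- $K_n=o(T_n)$, and $K_n=o(\lambda^i_{T_n})$ for every $i\in\mathcal A$;
- $z_t\to\bar z$ uniformly on the window $[T_n-K_n,T_n]$.

The second condition can be met because (7) extends, by chaining, to windows of length $K\sqrt t$ for each fixed $K$.

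Rates grow by at most $2G$ per round, so for $i\in\mathcal A$ and large $n$ we have $\lambda^i_t\ge\lambda^i_{T_n}/2$ on the window. By Lemma 7, $X^{\mathcal A}_t$ and $y^{\mathcal A}_t$ tend to $\bar x^{\mathcal A}$ uniformly on the window.

**An energy inequality.** For $p\in F$, let $E_t(p)=\frac12\sum_{i\notin\mathcal A}\lambda^i_t\|X^i_t-p^i\|^2$. Add (6) over $i\notin\mathcal A$ and (5) over $i\in\mathcal A$. For $i\in\mathcal A$ we have $\langle g^i_t,d^i_t\rangle=\langle g^i_t,x^i_t-p^i\rangle+o(1)$. The increments of the rates are $o(1)$, and $\langle g_t,x_t-p\rangle\ge-o(1)$ by variational stability of $\Gamma(\bar z)$. Hence, uniformly over the window and over $p\in F$,
$$E_{t+1}(p)+P_{t+1}\le E_t(p)+P_t-\tfrac12\|d_t\|^2+o(1).\tag{15}$$

**Choice of the interval.** Let $S_n$ be the last round of the window with $h(X_{S_n})\le c\kappa/2$. If there is none, let $S_n=T_n-K_n$. After passing to a subsequence, the same alternative occurs for all $n$. Summing (15) gives, for any $p_n\in F$,
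$$\tfrac12\sum_{t\in I_n}\|d_t\|^2\le E_{S_n}(p_n)-E_{T_n}(p_n)+C+o(|I_n|).$$

If there is no such round, then $|I_n|=K_n+1\to\infty$ and $E_{S_n}(p_n)\le C\Lambda_n=o(|I_n|)$.

Otherwise, $|I_n|\to\infty$ because $h(X_{T_n})\to\kappa$ and the steps of $X_t$ vanish. Let $p_n$ attain $h(X_{S_n})$. Rates are non-decreasing, and those of the classes after $\mathcal B$ are $o(\Lambda_n)$. Therefore
$$E_{S_n}(p_n)\le\Lambda_n\big(c\kappa^2/8+o(1)\big),\qquad E_{T_n}(p_n)\ge\Lambda_n\big(c\kappa^2/2-o(1)\big),$$
so $E_{S_n}(p_n)\le E_{T_n}(p_n)$ for large $n$. In both alternatives, $\sum_{t\in I_n}\|d_t\|^2=o(|I_n|)$.

Finally, since the steps of $X_t$ vanish, $h(X_t)\ge c\kappa/4$ on all of $I_n$ for large $n$. If $\rho_{t_n}\to0$ along a subsequence of rounds $t_n\in I_n$, then a cluster point of $X_{t_n}$ would lie in $F$, where $h=0$. This is impossible, so $\rho_t$ is bounded away from zero on the intervals $I_n$ for large $n$. ∎

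### C.4 Conclusion

For an integer $k\ge1$, call an interval $I$ *$k$-quiet* if $|I|\ge2$, $\rho_t\ge1/k$ on $I$, and
$$\sum_{t\in I}\|d_t\|^2\le\frac{2^{-k-2}}{C_{1/k}}\,|I|,$$
where $C_{1/k}$ is the constant of Lemma 10. There is $t_0$ such that every $t\ge t_0$ in $\mathcal T$ is the right endpoint of a $k$-quiet interval for some $k$. Indeed, an infinite sequence of exceptions would contradict Lemma 11.

Fix $T$ and cover $\mathcal T\cap[t_0,T]$ from right to left, each time selecting a quiet interval that ends at the largest uncovered element. The selected intervals are disjoint. Let $J_k$ be the union of those selected with index $k$, and let $q_k=\sum_{t\in J_k}\|d_t\|^2$. By Lemma 10,
$$q_k\le\frac{2^{-k-2}}{C_{1/k}}\,|J_k|\le2^{-k-2}\big(\mathcal D(T)+q_k\big),$$
so $q_k\le2^{-k-1}\mathcal D(T)$. It follows that
$$\mathcal D(T)\le\mathcal D(t_0)+\sum_{k\ge1}q_k\le\mathcal D(t_0)+\tfrac12\mathcal D(T).$$
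Thus $\mathcal D$ is bounded.

If $\rho_t\not\to0$, apply Lemma 11 once more. Lemma 10 shows that the resulting intervals satisfy $|I_n|\le C+o(|I_n|)$, which contradicts $|I_n|\to\infty$. Hence $\rho_t\to0$. Lemmas 7 and 8 and inequality (2) then give $x_t-X_t\to0$. So $R(x_t,z_t)\to0$, and the theorem follows by continuity of $R$. ∎

## Appendix D. Proof of Theorem 2(b)

### D.1 The game

There are three *teams*, each made of two learners labelled $+$ and $-$. To each *edge* $(k,l)\in\{(1,2),(1,3),(2,3)\}$ we attach coordinates $c^\pm$, controlled by the members of team $k$, and coordinates $s^\pm$, controlled by the members of team $l$. Each learner thus controls two coordinates, and its action set is $[-\frac1{10},\frac1{10}]^2$. The bystander controls a pair $(z^c,z^s)$ for each edge, and $\mathcal Z$ is the closed ball of radius $e_1$ in $\mathbb R^6$.

A learner's loss is the sum of its losses on its two edges. On edge $(k,l)$ these are
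$$\begin{aligned}&c^\pm s^+s^-+\Phi(c^\pm)+z^cc^\pm&&\text{for member $\pm$ of team }k,\\-&c^\pm s^+s^-+\tfrac12(s^+-s^-)^2+z^ss^\pm&&\text{for member $\pm$ of team }l.\end{aligned}$$
Here $\varphi=\Phi'$ is odd, strictly increasing and Lipschitz, and will be chosen last. Assumption 1 holds.

At $z=0$, each edge contributes
$$c^+\varphi(c^+)+c^-\varphi(c^-)+(s^+-s^-)^2\ge0$$
to $\langle V(x,0),x\rangle$. An equilibrium satisfies $\langle V(x,0),x\rangle\le0$, so it has $c^\pm=0$ and $s^+=s^-$ on each edge. Optimality of the interior value $c^\pm=0$ then forces $s^+s^-=0$. Hence $0$ is the only equilibrium of $\Gamma(0)$, and $\Gamma(0)$ is variationally stable.

By symmetry, teammates always receive the same feedback and play the same action. We therefore treat each team as one learner. The feedback on an edge is
$$(s^2,-cs)+\zeta,\qquad\text{where }\zeta=(z^c+\varphi(c),\,z^s).$$
We first construct inputs with $\|\zeta_t\|\le e_t/2$, without reference to $\varphi$. The system is *at rest* if the cumulative feedback and the latest feedback both vanish. Edges that receive no input stay at rest.

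### D.2 One cycle

**Lemma 12.** *Suppose the system is at rest, and teams $k<l$ have current rates $\lambda$ and $\mu$. Let $b>0$ satisfy $\lambda b^2\le2^{-10}\min\{\lambda,\mu\}$, and put $h=\lambda b^2/(256\mu)$ and $K=\lceil8\lambda b/h\rceil$. There is a finite sequence of inputs on edge $(k,l)$, with $\|\zeta_t\|\le e_t/2$, that returns the system to rest and has the following properties:*

1. *$|c_t|\le2b$ throughout;*
2. *$s_t^2\ge h$ in some round;*
3. *the squared rate of team $k$ increases by at least $h^2/(2K)^2$.*

*Proof.* Note that $b\le1/32$. Let $(A_t,B_t)$ be minus the cumulative feedback on the edge, and let $\lambda_t,\mu_t$ be the two rates. In this proof, $\delta_t$ and $m_t$ are summed over the two teams.

**Charging.** Apply inputs $(\zeta^c_t,0)$ with $-\frac12\min\{e_t,b\}\le\zeta^c_t\le0$ until $A_t=\lambda b$. This is possible because $\sum_te_t=\infty$. Then apply $(0,-\sigma)$ for one round, with $\sigma>0$ as small as needed below. By (1), $s_t=0$ and $|c_t|\le2b$ in these rounds. Their $\delta_t$ sum to at most $2\sum_t(\zeta^c_t)^2+\sigma^2\le2\lambda b^2$.

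**Release.** From the next round $t_0$ on, apply no input. We first study this phase as if it lasted forever. Here $\langle g_t,x_t\rangle=0$. The map $(c,s)\mapsto(s^2,-cs)$ is $\frac14$-Lipschitz on $[-\frac1{10},\frac1{10}]^2$, so
$$\sum_{t=t_0+1}^T\delta_t\le\frac1{16}\sum_{t=t_0+1}^T\|x_t-x_{t-1}\|^2\le\frac18\sum_{t=t_0}^Tm_t .$$
Let $E_t=\lambda_t\psi^k_t(0)+\mu_t\psi^l_t(0)$. Summing (4) with $p=0$, where $\psi_1(0)=0$, gives
$$E_{T+1}+\sum_{t=t_0}^T\delta_t\le E_{t_0}+2\delta_{t_0}\le\tfrac12\lambda b^2+O(\sigma^2)\le\lambda b^2 .$$
The squared rates thus grow by at most $3\lambda b^2$ from the start of the cycle. Consequently, for $t\ge t_0$,
$$\lambda_t\le2\lambda,\qquad\mu_t\le2\mu,\qquad|X^c_t|\le\sqrt2\,b,\qquad|X^s_t|^2\le2\lambda b^2/\mu .$$
Both base coordinates are below $1/20$ in absolute value, and both feedback coordinates are at most $1/100$. So no projection is active, and (1) holds:
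$$A_t=A_{t-1}-s_t^2,\qquad B_t=B_{t-1}+c_ts_t,\qquad c_t=\frac{A_{t-1}-s_{t-1}^2}{\lambda_t},\qquad s_{t+1}=\frac{B_t+c_ts_t}{\mu_{t+1}} .$$

We claim that $B_{t-1}>0$ and $\kappa_t:=\mu_ts_t/B_{t-1}\in[\frac12,2]$ for all $t\ge t_0$. Initially $B_{t_0-1}=\sigma$ and $\kappa_{t_0}=2$. If the claim holds at $t$, then $|c_ts_t|\le B_{t-1}/5\le B_t/4$, which gives it at $t+1$.

It follows that $s_t^2\le8\lambda b^2/\mu\le\lambda b/4$, and so $|c_t|\le2b$. Also $|A_t|\le3\lambda b$, and hence
$$\sum_{t\ge t_0}s_t^2\le4\lambda b.\tag{16}$$
Thus $s_t\to0$, $B_t\to0$, and $A_t$ decreases to a limit $A_\infty$.

Now $B_t=B_{t-1}(1+\kappa_tc_t/\mu_t)$. If $A_\infty\ge0$, each factor would be at least $1-2s_{t-1}^2$, and (16) would keep $B_t$ away from zero. Therefore $A_\infty<0$. Then $c_t$ is eventually below a negative constant, so $B_t$ and $s_t$ decay geometrically.

**Size of the excursion.** Let $t_1\ge t_0$ be the first round with $A_{t_1}\le\lambda b/2$. For $t_0\le t\le t_1$ we have $c_t\ge(\lambda b/2-\lambda b/4)/(2\lambda)=b/8$, and so
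$$B_t^2-B_{t-1}^2\ge2B_{t-1}c_ts_t\ge\frac{\mu b}8s_t^2 .$$
Summing gives $B_{t_1}^2\ge\mu\lambda b^2/16$. Hence $s_{t_1+1}^2\ge B_{t_1}^2/(4\mu)^2\ge h$, which is property 2.

By (16), one of the next $K$ rounds has $s_t^2\le h/2$. Team $k$ receives the feedback $s_t^2$, so in some round its feedback changes by at least $h/(2K)$. This is property 3.

**Return to rest.** Since $\sum_te_t=\infty$, we have $e_t\ge e_{t+1}\ge t^{-2}$ for infinitely many $t$. End the release at a very late such $t$, after the events above and with $A_{t-1}<0$. Choose the inputs in rounds $t$ and $t+1$ so that the feedback is $(0,B_{t-1})$ and then $(0,0)$. These inputs are $O(B_{t-1})$, so geometric decay makes them admissible. From then on, $B$ and $s$ vanish.

Bring $A$ back to zero by inputs of the kind used for charging, and finish with one round of zero input. In these rounds, $|c_t|\le\sqrt2\,b+b/2\le2b$. ∎

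### D.3 Concatenating the cycles

We proceed in stages $n=1,2,\dots$. At the start of stage $n$, let $\nu$ be the rate of team 3, and put $M=n^2\nu$.

While teams 1 and 2 both have rates below $M$, run cycles on edge $(1,2)$ with $b^2=2^{-10}/M$. In each of them, $h\ge b^2/(256M)$ and $K\le\lceil2048M/b\rceil$. By property 3, the squared rate of team 1 increases by at least a fixed amount each time. So after finitely many cycles, some team $k\in\{1,2\}$ has rate $\lambda\ge M$. Team 3 has received zero feedback meanwhile, so its rate is still $\nu$.

End the stage with one cycle on edge $(k,3)$, with $b^2=2^{-10}\nu/\lambda$. By property 2, some round of this cycle has $|s_t|\ge2^{-9}$. Hence $\limsup_t\|x_t\|\ge2^{-9}$.

It remains to choose $\varphi$. Let $\varrho_t$ be the value of $|c_t|$ on the edge in use at time $t$; the other edges are at rest. All cycles of stage $n$ have $b\le1/(32n)$, so $\varrho_t\to0$. For $v>0$, define
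$$\eta(v)=\min\big(\{1\}\cup\{e_t/2:\varrho_t\ge v\}\big),\qquad\varphi(v)=\int_0^v\eta(v')\,dv',$$
and extend $\varphi$ to an odd function. The minimum is over a finite set, so $\eta$ is positive, and it is non-decreasing and at most $1$. Thus $\varphi$ is strictly increasing and $1$-Lipschitz. Whenever $\varrho_t>0$, we have $\varphi(\varrho_t)\le\varrho_t\,\eta(\varrho_t)\le e_t/2$.

Let the bystander play $\zeta_t-(\varphi(c_t),0)$ on the edge in use, and zero elsewhere. Then $\|z_t\|\le e_t$, and the learners follow the trajectory just constructed. No projection is ever active, so this is the trajectory of both OptDA and DS-OptMD. ∎
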